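# The Price of Certifying Convergence in Hierarchical Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional random field used as the last layer of a network must converge whatever bias terms the network produces. Its regularisation is therefore confined to a region in which convergence can be certified. We ask how much regularisation such a certificate has to give up. For mean-field iteration the answer is a factor of $\Theta(s)$, where $s$ is the Strahler number of the label hierarchy. A spectral test attains this order. No polynomial-time test improves on it unless P = NP, and no test closed under graph covers does so at any computational cost. For loopy belief propagation the price is higher. On a Potts model with $q$ labels, where the mean-field region can be certified to within a factor of 2, the same two classes of test lose factors of $q^{\Omega(1)}$ and $\Omega(\sqrt q)$ respectively.

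## I. Introduction

Spatial regularisation in image segmentation is often expressed through a conditional random field (CRF), a distribution over labellings $\ell$ of a graph:

$$P[\ell]\propto\exp\Big(\sum_x\theta_x(\ell_x)-\sum_{xy}d_{xy}(\ell_x,\ell_y)\Big).$$

The $\theta_x$ are bias terms and the $d_{xy}$ penalise disagreement between neighbours. When such a model is trained together with a network [2], its marginals are estimated by an iteration that has to converge for unconstrained biases.

Baxter [1] gives conditions on the regularisation alone that guarantee this for parallel loopy belief propagation (LBP) and mean-field iteration (MFI). The labels there are organised in a hierarchy, and each label has its own weight on each edge. The conditions can be checked in linear time, but they are conservative. We study how close any better test could come to the true region of convergence.

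Earlier work mainly supplies further sufficient conditions. For LBP these use the computation tree [3], bounds on message errors [4], or a spectral radius [5]. For MFI, Caprio *et al.* [6] recently gave a general spectral-radius condition. The spectral tests summarise each edge by one worst-case strength, which discards the information about which labels the edge couples. On the negative side, Ruozzi and Tatikonda [7] used graph covers to explain failures of Gaussian message passing. Jain *et al.* [8] showed that the mean-field free energy is NP-hard to approximate. We know of no earlier inapproximability result for the region of convergence itself.

### A. Contributions

For MFI we determine the best achievable quality of a test, up to an absolute constant, for every hierarchy. The same answer holds for LBP when the squared weights at each vertex have bounded sum. Without that restriction we prove a lower bound for LBP that is polynomial in the number of labels.

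The main construction turns a constant gap for exact cover into a gap proportional to the depth of a label tree. Its analysis rests on a maximal inequality whose constant does not depend on the depth. The proof adapts Lyons' comparison of percolation with capacity on trees [9] and uses Maz'ya's truncation argument [10]. The polynomial bound uses a two-edge gadget together with the tensor-power method of Dinur and Steurer [11]. A related ratio version of label cover appears in [12].

## II. Certifying convergence for all bias terms

A *hierarchy* is a finite rooted tree in which every non-leaf has at least two children. Its set of leaves is $\mathcal L$, with $q=|\mathcal L|\ge2$. We identify each node, or *label*, with the set of leaves below it. In a Potts model the root is the only non-leaf.

The *Strahler number* of a leaf is 0. That of any other label is the maximum over its children, increased by one if the maximum is attained at least twice. The Strahler number $s$ of the root satisfies $1\le s\le\log_2q$.

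A *regularisation* $\psi$ on a finite simple graph assigns a rational $\psi_P(xy)\ge0$ to each non-root label $P$ and edge $xy$. As in [1], the penalty is $d_{xy}(a,b)=\sum_P\psi_P(xy)\,|1_P(a)-1_P(b)|$. Define the kernel

$$K_{xy}(a,b)=\sum_{P\ni a,b}\psi_P(xy),$$

which is zero on non-edges. Then $-d_{xy}(a,b)=2K_{xy}(a,b)-K_{xy}(a,a)-K_{xy}(b,b)$. We absorb the last two terms into the biases and call the result $h_x\in\mathbb R^{\mathcal L}$. MFI becomes

$$m_x\leftarrow\operatorname{softmax}\Big(h_x+2\sum_yK_{xy}m_y\Big),$$

and LBP becomes, for each edge $e=xy$,

$$r_{y\to e}=\operatorname{softmax}\Big(h_y+\sum_{e'\ni y,\ e'\ne e}R_{e'\to y}\Big),\qquad R_{e\to x}(a)\leftarrow\ln\sum_br_{y\to e}(b)\exp\big(2K_e(a,b)\big).$$

All updates are made in parallel. Moving a term that depends on one endpoint only from a kernel into a bias leaves MFI unchanged. It shifts the LBP messages by fixed vectors, up to additive constants that do not affect later iterates. Such a move therefore does not affect convergence.

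Fix a hierarchy and one of the two algorithms.

- A regularisation is *convergent* if, for every choice of biases, the iteration has a fixed point that attracts every initialisation.
- A *test* accepts or rejects each regularisation. It is *sound* if it accepts only convergent ones.
- The *loss* of a test is the infimum of the rational $\alpha\ge1$ such that $\psi/\alpha$ is accepted for every convergent $\psi$.
- A regularisation is *diffuse* if $\sum_y\max_aK_{xy}(a,a)^2\le1$ for all $x$. The *diffuse loss* is defined like the loss, but using only diffuse convergent $\psi$. It is at most the loss.
- A test is *cover-closed* if, whenever it accepts $\psi$, it accepts every finite cover of $\psi$. A cover is a graph that maps onto the original, bijectively on the edges at each vertex, with the weights copied along the map.

The tests of [1] run in polynomial time. They are also cover-closed, since they inspect only the edges around each vertex. Conditions on the computation tree and the spectral test of [5] are cover-closed as well.

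**Theorem II.1.** *There is an absolute constant $c>0$ such that the following hold for every hierarchy.*

*(a) There are sound, polynomial-time, cover-closed tests with loss at most $2(s+1)$ for MFI and diffuse loss at most $54(s+1)$ for LBP. For MFI on a Potts model, loss at most 2 is achievable.*

*(b) For either algorithm, every sound cover-closed test has diffuse loss at least $cs$. Unless P = NP, so does every sound polynomial-time test.*

**Theorem II.2.** *There are absolute constants $c,\gamma>0$ such that the following hold for every hierarchy with $q$ leaves, including the Potts model. Every sound cover-closed test for LBP has loss at least $c\sqrt q$. Unless P = NP, every sound polynomial-time test for LBP has loss at least $cq^\gamma$.*

The hierarchy is fixed in these statements, so a test may be designed specifically for it. The only substantial external result we use is the following form of the PCP theorem.

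**Gap-3SAT(5)** [13]. *Consider formulas with exactly three distinct variables in each clause and each variable in exactly five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from $\varepsilon$-unsatisfiable ones, in which every assignment violates at least an $\varepsilon$ fraction of the clauses.*

### A. A sufficient condition

For labellings $\ell,\ell'$, let $K^{\ell,\ell'}$ be the matrix with entries $K_{xy}(\ell_x,\ell'_y)$. Write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho$ for the spectral radius. For a non-negative kernel define

$$\kappa(K)=\max_{\ell,\ell'}\|K^{\ell,\ell'}\|.$$

All non-negative vectors $u_y\in\mathbb R^{\mathcal L}$ satisfy

$$\sum_x\max_a\Big(\sum_{y,b}K_{xy}(a,b)u_y(b)\Big)^2\le\kappa(K)^2\sum_y\|u_y\|_1^2.\tag{1}$$

To see this, let $\ell_x$ attain the maximum, put $w_y=\|u_y\|_1$, and draw $\ell'_y$ with probabilities proportional to $u_y$. The left side equals $\|\mathbb E\,K^{\ell,\ell'}w\|^2$, and (1) follows by convexity.

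**Lemma II.3.** *MFI is convergent if $\kappa(K)<1$. LBP is convergent if $\kappa(K)\le1/10$. The statement for LBP also holds for real kernels on a loopless multigraph, with $\kappa$ computed from the kernel $\sum_{e=xy}|K_e(a,b)|$.*

*Proof:* In both cases we bound the derivative of one iteration in a fixed norm.

View MFI as a map on the arguments of the softmax, modulo constants. Measure a perturbation $f$ by $(\sum_y\operatorname{osc}(f_y)^2)^{1/2}$, where $\operatorname{osc}=\max-\min$. The induced perturbation of $m_y$ is $m_y(b)(f_y(b)-\mathbb E_{m_y}f_y)$. Its positive and negative parts each have mass at most half the standard deviation of $f_y$, and hence at most $\operatorname{osc}(f_y)/4$. Applying (1) to the two parts bounds the derivative by $2(\kappa/4+\kappa/4)=\kappa<1$.

For LBP, all kernel entries have absolute value at most $\kappa$. One iteration therefore takes the messages into the cube with coordinates in $[-2\kappa,2\kappa]$. On this cube,

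$$r_{y\to e}\le\exp(4\kappa)\,m_y,\qquad\text{where } m_y=\operatorname{softmax}\Big(h_y+\sum_{e\ni y}R_{e\to y}\Big).$$

Measure a perturbation $\dot R$ by $\|w\|$, where $w_y=\max_b\sum_{e\ni y}|\dot R_{e\to y}(b)|$. For $e=xy$, put $r=r_{y\to e}$ and $f=\sum_{e'\ne e}\dot R_{e'\to y}$. The derivative of the updated $R_{e\to x}(a)$ is

$$\frac{\sum_br(b)\,(f(b)-\mathbb E_rf)\,\big(\exp(2K_e(a,b))-1\big)}{\sum_br(b)\exp(2K_e(a,b))}.$$

Here $|f-\mathbb E_rf|\le2w_y$ and $|\exp(2K_e)-1|\le2|K_e|\exp(2\kappa)$, and the denominator is at least $\exp(-2\kappa)$. The derivative therefore has absolute value at most

$$4\exp(8\kappa)\sum_b|K_e(a,b)|\,m_y(b)\,w_y.$$

Summing over $e\ni x$ and applying (1) gives the Lipschitz constant $4\kappa\exp(8\kappa)<0.9$. Banach's fixed-point theorem completes both cases. ∎

### B. A necessary condition

Large biases can restrict each vertex to two labels of its own. Choose distinct leaves $\ell_x^+,\ell_x^-$ at each vertex, and put

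$$J_{xy}=\tfrac12\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'K_{xy}(\ell_x^\sigma,\ell_y^{\sigma'}).$$

**Lemma II.4.** *Suppose that $J\ge0$ entrywise. If $\rho(J)>1$, then MFI is not convergent. LBP is not convergent if some component of the graph $\{xy:J_{xy}>0\}$ carries real numbers $v_{y\to x}$ on its directed edges, at least one of them positive, such that*

$$\sum_{z\ne x}\tanh(J_{zy})\,v_{z\to y}>v_{y\to x}\quad\text{for each of these directed edges.}\tag{2}$$

*Proof:* After moving unary terms into the biases, we may assume $2K_{xy}(\ell_x^\sigma,\ell_y^{\sigma'})=J_{xy}\sigma\sigma'$. Set the bias to 0 on the two chosen labels and to $-M$ on all others. After any update, the other labels have probability $O(\exp(-M))$, uniformly in the previous state.

Let $\eta$ be half the log-odds of $\ell^+$ against $\ell^-$, taken in $m_x$ for MFI and in $r_{y\to xy}$ for LBP. On such states the update is $\eta\leftarrow F(\eta)+O(\exp(-M))$, where respectively

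$$F(\eta)_x=\sum_yJ_{xy}\tanh\eta_y,\qquad F(\eta)_{y\to x}=\sum_{z\ne x}\operatorname{artanh}\big(\tanh J_{zy}\tanh\eta_{z\to y}\big).$$

Both maps are odd and non-decreasing, and act separately on each component.

For MFI let $v$ be a positive Perron vector of a component with spectral radius above 1. For LBP use the given $v$. Linearising at zero shows that, for small $\zeta>0$, we have $F(\zeta v)>\zeta v$ in every coordinate of the component. For large $M$, the update therefore preserves both $\eta\ge\zeta v$ and $\eta\le-\zeta v$ on that component. Since $v$ has a positive coordinate, trajectories in these two regions cannot have a common limit. ∎

**Corollary II.5.** *Let $\ell$ be any labelling. If $\psi$ is convergent for MFI, then $\rho(K^{\ell,\ell})\le2$. If $\psi$ is diffuse and convergent for LBP, then $\rho(K^{\ell,\ell})\le16/3$.*

*Proof:* The matrix $K^{\ell,\ell}$ is block diagonal, with one block for each child of the root. Let $A$ be a child whose block has the largest spectral radius. Moving all other vertices to a leaf of $A$ cannot decrease the spectral radius, so assume $\ell_x\in A$ for all $x$.

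Take $\ell_x^+=\ell_x$ and $\ell_x^-=b$ for a fixed leaf $b\notin A$. Then

$$J_{xy}=\tfrac12\big(K_{xy}(\ell_x,\ell_y)+K_{xy}(b,b)\big).$$

Hence $\rho(J)\ge\rho(K^{\ell,\ell})/2$, which proves the first claim.

For the second, put $\tau_{xy}=\tanh J_{xy}$. Diffuseness gives $\sum_z\tau_{zy}^2\le1$ and $J_{xy}\le1$, so $\tau\ge\frac34J$. If $\rho(K^{\ell,\ell})>16/3$, some component of $\tau$ has a positive eigenvector $w$ with eigenvalue $\lambda>2$. Put $v_{y\to x}=w_y-\tau_{xy}w_x$, the substitution behind the Ihara–Bass formula (see [14]). Then

$$\sum_{z\ne x}\tau_{zy}v_{z\to y}\ge\lambda w_y-\tau_{xy}w_x-w_y>v_{y\to x}.$$

Moreover $v_{y\to x}>0$ whenever $w_y\ge w_x$. By Lemma II.4, LBP is not convergent. ∎

### C. A spectral test

*Proof of Theorem II.1(a):* Let $K^{a,a}$ be the matrix of the constant labelling $a$, and put $\rho_*=\max_a\rho(K^{a,a})$. We claim that

$$\kappa(K)\le(s+1)\rho_*.\tag{3}$$

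A label has at most one child with the same Strahler number. The non-root labels with Strahler number $i$ therefore split into chains whose top labels are pairwise disjoint.

Consider the contribution of one chain to $K^{\ell,\ell'}$. It is supported on the rows $x$ and columns $y$ for which $\ell_x$ and $\ell'_y$ lie in the top label. It is also entrywise at most $K^{a,a}$, for any leaf $a$ in the bottom label. Different chains with the same $i$ use disjoint rows and disjoint columns, so together they have norm at most $\rho_*$. Summing over $i=0,\dots,s$ proves (3).

Accept if $(s+1)\rho_*<1$ for MFI, and if $(s+1)\rho_*<1/10$ for LBP. Lemma II.3 gives soundness, and Corollary II.5 gives the stated losses. In a Potts model only $i=0$ occurs, so $s+1$ can be replaced by 1.

Each test checks that $q$ rational symmetric matrices are positive definite, which takes polynomial time. Passing to a cover preserves the row sums of every power of $K^{a,a}$, and hence preserves $\rho_*$. ∎

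## III. Tightness of the bound for hierarchical labels

We now prove Theorem II.1(b). Every loss is at least 1, so we may assume $k=\lfloor s/3\rfloor\ge1$. The model below has $k$ levels, each of norm about 1. Their contributions add up when a certain set system has an exact cover. When the system is far from having one, their total stays bounded independently of $k$.

### A. Construction

A label of Strahler number at least $j\ge1$ contains two disjoint labels of Strahler number at least $j-1$. Applying this three times per level gives labels $P_\omega$, indexed by the words $\omega$ of length at most $k$ over $\{1,\dots,8\}$. Here $P_\emptyset$ is the root, and $P_{\omega1},\dots,P_{\omega8}$ are disjoint subsets of $P_\omega$.

A *coloured system* consists of a finite set $X$, a family $\mathcal F$ of non-empty subsets, and colours $\operatorname{col}(F)\in\{1,\dots,8\}$ such that sets of the same colour are disjoint. Write $\mu(F)=|F|/|X|$. The system is *$\delta$-far* if, for every subfamily, at least a $\delta$ fraction of $X$ is not covered exactly once.

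Consider the functions $x$ that assign an element of $X$ to each word of length less than $k$. The vertex set $V$ consists of $N=144k\cdot8^{k+1}$ copies of each such function. For a sequence $\pi=(F_1,\dots,F_j)$ of sets with $j\le k$, let $\operatorname{col}(\pi)$ be its word of colours. Define the *cell*

$$V_\pi=\{x\in V:\ x(\operatorname{col}(F_1,\dots,F_{i-1}))\in F_i\ \text{ for } i=1,\dots,j\}.$$

It contains a fraction $\mu(\pi)=\prod_i\mu(F_i)$ of $V$. Distinct sequences with the same colour word have disjoint cells, as one sees at the first position where they differ.

For each non-empty $\pi$ and all distinct $x,y\in V_\pi$, set

$$\psi_{P_{\operatorname{col}(\pi)}}(xy)=1/|V_\pi|.$$

All other weights are zero. Let $K$ be the kernel of $\psi$. We have $K_{xy}(a,a)\le k/N$ and $\sum_y\max_aK_{xy}(a,a)\le8^{k+1}$, so $12\psi$ is diffuse.

For a non-negative function $f$ on non-empty sequences, let $If(\pi)$ be the sum of $f$ over the non-empty prefixes of $\pi$, including $\pi$ itself. Put

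$$M_f(x)=\max_{\pi:\ x\in V_\pi}If(\pi),\qquad\mathcal E(f)=\sum_{\pi\ne\emptyset}\mu(\pi)f(\pi)^2.$$

**Lemma III.1.** *If the system is $\delta$-far, then for every $k$ and uniformly random $x\in V$,*

$$\mathbb E\,M_f(x)^2\le H\,\mathcal E(f),\qquad H=5280/\delta.$$

The proof is in Appendix A.

**Lemma III.2.** *Let $\psi^\circ=(12/k)\psi$. The following hold for either algorithm.*

*(i) If the system is $\delta$-far, then every test with diffuse loss below $k/(120H)$ accepts $\psi^\circ$.*

*(ii) If some labelling $\ell$ gives $K^{\ell,\ell}$ all row sums at least $k/2$, then $\psi^\circ$ is not convergent. The same holds on any cover.*

*Proof:* For a labelling $\ell$, define a matrix indexed by vertices and non-empty sequences:

$$B_\ell(x,\pi)=|V_\pi|^{-1/2}\,1[x\in V_\pi,\ \ell_x\in P_{\operatorname{col}(\pi)}].$$

Off the diagonal, $K^{\ell,\ell'}$ equals $B_\ell B_{\ell'}^{\mathsf T}$. Thus $0\le K^{\ell,\ell'}\le B_\ell B_{\ell'}^{\mathsf T}$ entrywise.

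The non-zero entries in row $x$ of $B_\ell$ lie at the prefixes of a single sequence. For $f\ge0$ and $g(\pi)=|V_\pi|^{1/2}f(\pi)$, this gives $(B_\ell g)(x)\le M_f(x)$. By Lemma III.1,

$$\|B_\ell g\|^2\le|V|\,H\,\mathcal E(f)=H\|g\|^2.$$

Hence $\kappa(K)\le H$. For every rational $1\le\alpha\le k/(120H)$, the regularisation $\alpha\psi^\circ$ is diffuse and has $\kappa\le1/10$. It is convergent by Lemma II.3, which proves (i).

In (ii), $\psi^\circ$ is diffuse and its matrix for the labelling $\ell$ has spectral radius at least 6. Corollary II.5 applies. Covers preserve diffuseness, so the same argument works on them. ∎

### B. Polynomial-time tests

Take a Gap-3SAT(5) formula with $m$ clauses. Let $X$ consist of the clauses $C$ and the pairs $(C,v)$ with $v$ a variable of $C$, so that $|X|=4m$. We use two kinds of set.

- For each clause $C$, number its satisfying assignments $\beta$ from 1 to 7. The set $F_{C,\beta}=\{C\}\cup\{(C,v):\beta(v)\text{ is true}\}$ has that number as its colour.
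- For each variable $v$, the set $F_v=\{(C,v):C\ni v\}$ has colour 8.

Any subfamily defines an assignment, in which $v$ is false exactly when $F_v$ is chosen. If the four elements belonging to $C$ are each covered once, then exactly one $F_{C,\beta}$ is chosen and $\beta$ agrees with this assignment. Thus $C$ is satisfied. An $\varepsilon$-unsatisfiable formula therefore gives an $\varepsilon/4$-far system.

Conversely, a satisfying assignment gives an exact cover $\mathcal A$. It consists of $F_v$ for each false $v$ and $F_{C,\beta}$ for the restriction $\beta$ to each clause. Every vertex $x$ then lies in $V_{\pi(x)}$ for exactly one $\pi(x)\in\mathcal A^k$. Choose $\ell_x\in P_{\operatorname{col}(\pi(x))}$.

If $\pi$ is a non-empty prefix of $\pi(x)$, then it is also a prefix of $\pi(y)$ for every $y\in V_\pi$. It therefore contributes $1-1/|V_\pi|\ge1/2$ to the sum of row $x$ of $K^{\ell,\ell}$. All row sums are at least $k/2$.

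By Lemma III.2 with $\delta=\varepsilon/4$, a sound test with diffuse loss below $k/(120H)$ accepts $\psi^\circ$ for $\varepsilon$-unsatisfiable formulas and rejects it for satisfiable ones. The graph has $N(4m)^{(8^k-1)/7}$ vertices, which is polynomial for a fixed hierarchy. If the test runs in polynomial time, then P = NP.

### C. Cover-closed tests

Let $X=\{1,2,3\}$, and let $\mathcal F$ consist of its three pairs, with distinct colours. There is no exact cover, so this system is $1/3$-far.

Each element lies in two sets. For each vertex $x$, the sequences $\pi$ with $x\in V_\pi$ therefore form a complete binary tree $T_x$ of depth $k$. For each edge $xy$, choose an isomorphism $g_{xy}:T_x\to T_y$ of rooted trees that fixes $T_x\cap T_y$, with $g_{yx}=g_{xy}^{-1}$. It can be built from the root down, by fixing common children and matching the others arbitrarily.

Form the cover whose vertices are the pairs $(x,\pi)$, with $\pi$ a leaf of $T_x$, and in which $(x,\pi)$ is adjacent to $(y,g_{xy}\pi)$. Label $(x,\pi)$ by a leaf of $P_{\operatorname{col}(\pi)}$. If $\pi'$ is a non-empty prefix of $\pi$ and $y\in V_{\pi'}$, then $\pi'$ is also a prefix of $g_{xy}\pi$. As before, all row sums are at least $k/2$.

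By Lemma III.2(ii), this cover of $\psi^\circ$ is not convergent, so a sound cover-closed test rejects $\psi^\circ$. By Lemma III.2(i) with $\delta=1/3$, its diffuse loss is at least $k/(120H)$. Since $k\ge s/5$, Theorem II.1(b) follows. ∎

## IV. Parallel loopy belief propagation on Potts models

We now prove Theorem II.2. Only leaf labels receive non-zero weights, so the construction works in every hierarchy. We may assume that $q$ is large. The idea is that, under LBP, a vertex of degree two can couple one label at one neighbour to a different label at the other.

### A. Construction

Let $U$ and $\Sigma$ be finite sets with $2|\Sigma|+2\le q$. Let $n_{xy}(a,b)$ be non-negative integers for $x,y\in U$ and $a,b\in\Sigma$, and let $\Delta$ be a positive integer. Define $n^{\ell,\ell'}$ and $\kappa(n)$ as for kernels. Call $(n,\Delta)$ *solvable* if some $\ell:U\to\Sigma$ makes every row and column sum of $n^{\ell,\ell}$ equal to $\Delta$.

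Among the leaves, designate a copy of $\Sigma$, a disjoint copy $\bar\Sigma$, and two spare leaves $\star,\diamond$. Take *end vertices* $U\sqcup\bar U$, where $\bar U$ is a copy of $U$.

For each $x,y,a,b$, join $x$ to $\bar y$ by $16\Delta\,n_{xy}(a,b)$ paths $x,z,\bar y$, each with its own middle vertex $z$. These paths have *type* $(a,b)$, and their only non-zero weights are

$$\psi_a(xz)=\psi_{\bar b}(z\bar y)=1/\Delta.$$

Call the resulting regularisation $\psi[n,\Delta]$.

**Lemma IV.1.** *(i) If $\kappa(n)\le\lambda\Delta$, then every LBP test with loss below $1/(9\sqrt\lambda)$ accepts $\psi[n,\Delta]$.*

*(ii) If $(n,\Delta)$ is solvable, then $\psi[n,\Delta]$ is not convergent for LBP.*

*Proof:* For (i), we show that $\alpha\psi[n,\Delta]$ is convergent whenever $\alpha\le1/(9\sqrt\lambda)$. Put $t=\alpha/\Delta$ and fix any biases.

Consider a path of type $(a,b)$, and let $p=\operatorname{softmax}(h_z)$. Summing out $z$ gives the following potential between the labels $g,g'$ of its ends:

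$$\Phi(g,g')=1+A\,1[g=a]+B\,1[g'=\bar b],$$

where $A=(\exp(2t)-1)p(a)$ and $B=(\exp(2t)-1)p(\bar b)$. Up to additive constants, two LBP steps act on the messages entering the end vertices exactly as one LBP step on the multigraph with these potentials.

The potential factorises as

$$\Phi(g,g')=\big(1+A\,1[g=a]\big)\big(1+B\,1[g'=\bar b]\big)\exp\big(-2j\,1[g=a,\ g'=\bar b]\big).$$

Since $A+B\le\exp(2t)-1$,

$$\exp(2j)=1+\frac{AB}{1+A+B}\le1+\frac{(A+B)^2}{4(1+A+B)}\le\cosh^2t.$$

Thus $0\le j\le t^2/2$. Absorb the two unary factors into the biases. For any pair of labellings, the matrix of summed absolute kernels has two off-diagonal blocks. Each is entrywise at most $8t^2\Delta$ times a matrix $n^{\ell,\ell'}$ or its transpose. The multigraph therefore has

$$\kappa\le8t^2\Delta\,\kappa(n)\le8\alpha^2\lambda<1/10.$$

By Lemma II.3, the even and odd iterates of the messages entering the end vertices tend, modulo constants, to the same limit. That limit does not depend on the initialisation. All later messages are continuous functions of these, which proves (i).

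For (ii), let $\ell$ witness solvability. In Lemma II.4 choose the pairs $(\ell^+,\ell^-)$ as follows:

- $(\ell_x,\star)$ at $x\in U$, and $(\star,\overline{\ell_y})$ at $\bar y\in\bar U$;
- $(\ell_x,\overline{\ell_y})$ at the middle of each path of type $(\ell_x,\ell_y)$ from $x$ to $\bar y$;
- $(\star,\diamond)$ at every other middle vertex.

Then $J=1/(2\Delta)$ on the edges of the selected paths, and $J=0$ elsewhere. Every end vertex lies on $D=16\Delta^2$ selected paths. With $\tau=\tanh(1/(2\Delta))\ge3/(8\Delta)$, we have $(D-1)\tau^2\ge135/64>1$.

Choose $\tau'<\tau$ with $(D-1)\tau\tau'>1$. Put $v=1$ on edges leaving end vertices and $v=\tau'$ on edges leaving middle vertices. This satisfies (2). ∎

### B. Polynomial-time tests

**Lemma IV.2.** *Let $\lambda_0=1-\varepsilon^2/288$ and fix $k\ge1$. From a Gap-3SAT(5) formula one can compute in polynomial time a pair $(n,\Delta)$ with $|\Sigma|=49^k$. If the formula is satisfiable, the pair is solvable. If it is $\varepsilon$-unsatisfiable, then $\kappa(n)\le\lambda_0^k\Delta$.*

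The proof is in Appendix B. Take the largest $k$ with $2\cdot49^k+2\le q$. By Lemma IV.1, a sound test with loss below $\lambda_0^{-k/2}/9$ distinguishes the two kinds of formula. This proves the polynomial-time part of Theorem II.2, with $\gamma=\ln(1/\lambda_0)/(2\ln49)$.

### C. Cover-closed tests

We use an inner-product constraint of the kind found in finite-field CHSH games [15]. Let $Q$ be the largest power of two with $2Q+2\le q$. Put

$$\Sigma=\mathbb F_Q,\qquad U=\mathbb F_Q^2,\qquad n_{xy}(a,b)=1[a+b=x\cdot y],\qquad\Delta=Q^2.$$

Summing over the additive characters $\chi$ of $\mathbb F_Q$ gives

$$n^{\ell,\ell'}_{xy}=\frac1Q\sum_\chi\chi(\ell_x)\,\chi(x\cdot y)\,\chi(\ell'_y).$$

The matrix $(\chi(x\cdot y))_{x,y}$ has norm $Q^2$ for the trivial character. For every other character it has orthogonal rows and norm $Q$. Hence $\kappa(n)\le2Q=(2/Q)\Delta$.

On $U\times\mathbb F_Q$, define

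$$\tilde n_{(x,g)(y,g')}(a,b)=n_{xy}(a,b)\,1[g+g'=x\cdot y].$$

Each path of $\psi[n,\Delta]$ corresponds to $Q$ paths of $\psi[\tilde n,\Delta]$ that match the copies of its two ends. The latter model is therefore a cover of the former. The labelling $(x,g)\mapsto g$ shows that $(\tilde n,\Delta)$ is solvable.

By Lemma IV.1, a sound cover-closed test rejects $\psi[n,\Delta]$ and so has loss at least $\sqrt{Q/2}/9$. This completes the proof of Theorem II.2. ∎

## V. Discussion

The mean-field conditions of [1] can be improved by an unbounded factor. On a star with $d$ edges and two labels of weight $w$, they require $dw<1$, whereas $\sqrt d\,w<1$ suffices.

A spectral test that sees only the worst-case strength of each edge is also far from optimal. Take $q$ edge-disjoint regular graphs of equal degree on the same vertices, and let each carry a different Potts label with a common weight. Such a test cannot distinguish this model from the one in which all edges carry the same label. By Lemma II.3 and Corollary II.5, its loss for MFI is at least $q/2$.

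Computing one spectral radius per leaf avoids both losses, and Theorem II.1 shows that the order of the remaining loss is unavoidable. What matters is how the hierarchy branches. If all branch labels are nested, then $s=1$ and the loss is at most 4, at any depth. For a balanced binary hierarchy the optimal loss has order $\log q$.

The comparison in [1] favours LBP for its convergence and accuracy. Theorem II.2 shows a cost on the other side: the full LBP region is exponentially harder to approximate, with loss $q^{\Omega(1)}$ against $O(\log q)$.

### A. Limitations

The constants in the lower bounds are small, so the bounds describe growth rates and say little about hierarchies with a handful of labels. The hard graphs have large degrees, and the results do not exclude better tests on fixed pixel lattices. The spectral test takes polynomial time, whereas those of [1] take linear time. For LBP on non-diffuse regularisations, we prove no matching upper bound.

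### B. Future work

The main remaining question is the optimal loss for LBP, including whether $\sqrt q$ is the right order when individual weights are bounded. It would also be useful to know how much of the loss remains when the network's outputs are confined to a fixed interval.

## VI. Conclusions

For hierarchical CRFs, the region in which MFI converges for all biases can be certified to within a factor of order the Strahler number of the hierarchy. This order is optimal among cover-closed tests and, unless P = NP, among polynomial-time tests. For LBP, the same classes of test lose a power of the number of labels, even on Potts models.

## Appendix A. Supplement for Lemma III.1

Put $\phi(u)=u+u^2/3$ and $C_0=440/\delta$.

**One level.** Take any numbers $u_F\in[0,1]$. For uniformly random $\xi\in X$, let $Z=1-\prod_{F\ni\xi}(1-u_F)$ and $z=\mathbb EZ$. We claim that

$$\phi(z)\le\sum_F\mu(F)\Big(\phi(u_F)-\frac{\phi(u_F)^2}{C_0}\Big).\tag{4}$$

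List the numbers $u_F$ with $F\ni\xi$ as $u_1\ge\dots\ge u_8$, padding with zeros. Put

$$Y=u_1\sum_{i\ge2}u_i,\qquad W=\mathbb EY+\operatorname{Var}Z.$$

For $u,u'\in[0,1]$, the bound $(u+u'-uu')^2\le(u+u')^2$ gives

$$\phi(u)+\phi(u')-\phi(u+u'-uu')\ge uu'/3.$$

Combine $u_1,u_2,\dots$ successively by the rule $(u,u')\mapsto u+u'-uu'$. The running value is always at least $u_1$ and ends at $Z$, so $\sum_i\phi(u_i)\ge\phi(Z)+Y/3$. Averaging over $\xi$ yields

$$\sum_F\mu(F)\phi(u_F)\ge\phi(z)+W/3.\tag{5}$$

Now consider the subfamily $\{F:u_F\ge z/9\}$. If it covers $\xi$ at least twice, then $Y\ge z^2/81$. If it misses $\xi$, then $Z\le8z/9$, so $(Z-z)^2\ge z^2/81$. Since the system is $\delta$-far, $W\ge\delta z^2/81$.

Also $\sum_iu_i^2\le Z^2+Y$. Therefore

$$\sum_F\mu(F)u_F^2\le z^2+W\le82W/\delta.$$

As $\phi(u)\le4u/3$, we obtain

$$\frac1{C_0}\sum_F\mu(F)\phi(u_F)^2\le\frac{16\cdot82}{9\cdot440}\,W\le\frac W3.$$

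Together with (5), this proves (4).

**A tail bound.** We show by induction on $k$ that, for all $f\ge0$ and $t>0$,

$$t^2\,\phi\big(\Pr[M_f\ge t]\big)\le C_0\,\mathcal E(f).\tag{6}$$

For $k=0$ we have $M_f=0$, so (6) holds. For $k\ge1$, define $f^F(\pi)=f(F,\pi)$ on sequences of length at most $k-1$. Then

$$\mathcal E(f)=\sum_F\mu(F)\big(f(F)^2+\mathcal E(f^F)\big).$$

Let $u_F=\Pr[f(F)+M_{f^F}\ge t]$, where $M_{f^F}$ is evaluated on the coordinates of $x$ whose words begin with $\operatorname{col}(F)$. The sets containing $x(\emptyset)$ have distinct colours. Given $x(\emptyset)$, their events therefore depend on disjoint coordinates and are independent. Hence $\Pr[M_f\ge t]=z$, in the notation of (4).

By induction, $C_0\,\mathcal E(f^F)\ge(t-f(F))_+^2\,\phi(u_F)$. For all $y,p\ge0$,

$$C_0y^2+p\,(t-y)_+^2\ge t^2\frac{C_0p}{C_0+p}\ge t^2\Big(p-\frac{p^2}{C_0}\Big).$$

Apply this with $y=f(F)$ and $p=\phi(u_F)$, sum with weights $\mu(F)$, and use (4). This gives (6).

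**Truncation.** For $i\in\mathbb Z$, let $\vartheta_i(t)=\min\{(t-2^{i-1})_+,\,2^{i-1}\}$. These functions are non-decreasing, and $\sum_i\vartheta_i(t)=t$ for $t\ge0$. Writing $\pi^-$ for $\pi$ without its last set, define

$$f_i(\pi)=\vartheta_i(If(\pi))-\vartheta_i(If(\pi^-))\ge0.$$

Then $\sum_if_i=f$, so $\sum_i\mathcal E(f_i)\le\mathcal E(f)$. Moreover $M_{f_i}=\vartheta_i(M_f)$, so $M_f\ge2^i$ implies $M_{f_i}\ge2^{i-1}$. By (6) and $\phi(u)\ge u$,

$$\mathbb EM_f^2\le\sum_i3\cdot4^i\Pr[M_f\ge2^i]\le12C_0\sum_i\mathcal E(f_i)\le\frac{5280}{\delta}\,\mathcal E(f).\qquad∎$$

## Appendix B. Supplement for Lemma IV.2

This is the argument of Dinur and Steurer for expanding games [11], written for the norm needed here.

**The base instance.** Let the formula have $m$ clauses and therefore $3m/5$ variables. Let $U_0$ be the set of ordered pairs $x=(C_1,C_2)$ of clauses. Each pair has six positions, and each position holds a variable. A label $a\in\Sigma_0=\{1,\dots,7\}^2$ selects a satisfying assignment for each clause separately, and so gives a truth value to each position.

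Let $G((v,\beta),(x,a))$ be the number of positions of $x$ that hold the variable $v$ and receive the value $\beta$ under $a$. For a labelling $\ell$, let $G_\ell$ consist of the columns $(x,\ell_x)$. Put $\nu(G)=\max_\ell\|G_\ell\|$.

Each variable occupies $10m$ positions in total. If $\ell$ comes from a satisfying assignment, then the symmetric matrix $G_\ell^{\mathsf T}G_\ell$ has all row sums equal to $60m$.

**The unsatisfiable case.** Suppose the formula is $\varepsilon$-unsatisfiable, and fix $\ell$. Choose a uniform $x\in U_0$ and a uniform position of $x$. Let $C$, $v$ and $\beta$ be the clause, variable and value at that position. For $w:U_0\to\mathbb R$, define

$$\Gamma(w)^2=\mathbb E_v\sum_{\beta'}\mathbb E\big[w(x)\,1[\beta=\beta']\ \big|\ v\big]^2.$$

This is the square of a seminorm, and $\Gamma(w)^2\le\mathbb Ew^2$ by Jensen's inequality. Counting positions gives

$$\|G_\ell w\|^2=60m^3\,\Gamma(w)^2,\qquad\|w\|^2=m^2\,\mathbb Ew^2.$$

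Since $G_\ell\ge0$, it suffices to consider $w\ge0$ with $\mathbb Ew^2=1$. Let $\sigma^2=\operatorname{Var}w$. We bound $\Gamma(w)$ in two ways.

First, let $w_i(C)=\mathbb E[w\mid C_i=C]$. Independence of $C_1$ and $C_2$ gives $\operatorname{Var}w_1+\operatorname{Var}w_2\le\sigma^2$. Given $C$, the variable $v$ is independent of $x$. Hence

$$\Gamma(w)^2\le\mathbb E_v\,\mathbb E[w\mid v]^2\le\mathbb E_C\Big(\frac{w_1(C)+w_2(C)}2\Big)^2\le(\mathbb Ew)^2+\frac{\sigma^2}2=1-\frac{\sigma^2}2.$$

Second, $\Gamma(1)^2\le\mathbb E_v\max_{\beta'}\Pr[\beta=\beta'\mid v]$. The right side is the probability that $\beta$ agrees with the majority assignment. That assignment violates at least an $\varepsilon$ fraction of the clauses, and on each of these every label disagrees with it in at least one of three positions. Thus $\Gamma(1)^2\le1-\varepsilon/3$, and

$$\Gamma(w)\le(\mathbb Ew)\,\Gamma(1)+\Gamma(w-\mathbb Ew)\le1-\varepsilon/6+\sigma.$$

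Use the first bound when $\sigma\ge\varepsilon/12$ and the second otherwise. In both cases $\Gamma(w)^2\le\lambda_0$, so $\nu(G)^2\le60m\lambda_0$.

**Tensor powers.** By the convexity argument used for (1), $\nu(G)$ is the least constant such that

$$\|Gu\|^2\le\nu(G)^2\sum_x\Big(\sum_au(x,a)\Big)^2\quad\text{for all }u\ge0.$$

Let $G'$ be another non-negative matrix with columns indexed by vertex–label pairs. Given $u(x,a,y,b)\ge0$, write $u_{x,a}=u(x,a,\cdot,\cdot)$. Apply the inequality for $G$ once for each row of $G'$, and then the inequality for $G'$ once for each $x$:

$$\|(G\otimes G')u\|^2\le\nu(G)^2\sum_x\Big\|G'\sum_au_{x,a}\Big\|^2\le\nu(G)^2\nu(G')^2\sum_{x,y}\Big(\sum_{a,b}u(x,a,y,b)\Big)^2.$$

Thus $\nu(G\otimes G')\le\nu(G)\nu(G')$.

Finally, set

$$U=U_0^k,\qquad\Sigma=\Sigma_0^k,\qquad n=(G^{\otimes k})^{\mathsf T}G^{\otimes k},\qquad\Delta=(60m)^k.$$

For fixed $k$ these are computable in polynomial time, and all the integers involved are polynomially bounded. For a satisfiable formula, the product labelling makes $(n,\Delta)$ solvable. For an $\varepsilon$-unsatisfiable formula,

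$$\kappa(n)\le\nu(G^{\otimes k})^2\le\lambda_0^k\Delta.\qquad∎$$
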